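# On the limits of matrix algebra preconditioning for image deblurring with Riesz regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov matrices $H_\mu=B^2+\mu A$. Here $B$ is a Gaussian blur of width $\sigma\ge1$ pixels with zero boundary conditions, and $A$ is the two-dimensional Riesz matrix of order $\alpha\in(1,2]$ with mesh width $1/\sigma$. Let $0<\mu\le\nu\le1$, let $L=\log(e/\mu)$, and let the side of the image be at least a constant times $\sigma L^{3/2}$. We prove that the best condition number guaranteed over the parameter range $[\mu,\nu]$ by preconditioners with a common unitary eigenbasis is
$$\min\big\{\sigma^{\alpha-1},\ (\nu/\mu)^{(\alpha-1)/(2\alpha)}\big\},$$
up to powers of $L$. The lower bound holds for every unitary transform, fast or not. The transform that matches it is dense. Moreover, if $\sigma^{\alpha-1}$ exceeds a constant times $L^6$, every unitary algebra that is optimal for $A$, including the $\tau$ algebra, gives a condition number of order $1/\mu$ for $H_\mu$, up to powers of $L$.

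## 1 Introduction

This work concerns the preconditioning of the linear systems that arise when an image is deblurred by Tikhonov regularization with a Riesz fractional penalty. The coefficient matrix is $H_\mu=B^2+\mu A$, where the blur $B$ and the Riesz matrix $A$ are symmetric two-level Toeplitz matrices. Since a good $\mu$ is not known in advance, the system is usually solved for a range of values. A matrix algebra is then attractive, because one unitary transform serves all values and only a diagonal matrix changes.

For $A$ alone, the $\tau$ algebra is optimal: Huang, Lin, Ng and Sun [8] proved that the preconditioned spectrum lies in $(1/2,3/2)$. Ahmad, Donatelli, Mazza, Serra-Capizzano and Trotti [1] compared it with multigrid, band and circulant preconditioners, found it the best, and therefore applied it to $H_\mu$ with a Gaussian blur. They report 3, 4, 6 and 10 iterations of the preconditioned conjugate gradient (PCG) method as $\mu$ decreases from $10^{-3}$ to $10^{-6}$. We ask how far the dependence on $\mu$ can be reduced, either by a better $\tau$ matrix or by a different transform.

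Transform based preconditioners for deblurring are classical. See [5] for circulants, [4, 2] for a blur combined with an elliptic operator, and [9] for transforms built from the singular vectors of the blur. On the negative side, multilevel Toeplitz matrices in general admit no superlinear preconditioner in circulant-like algebras [14], or in arbitrary unitary algebras [13]. These results count outliers and do not bound condition numbers. Spectral equivalence is excluded in [11] for trigonometric algebras and certain symbols with zeros. A recent negative result for orthogonal Cauchy-like transforms is in [7]. To our knowledge, no lower bound on the condition number was known for a regularization family and an arbitrary unitary transform. For the penalty $A=I$ there can be none, since the eigenvectors of $B$ diagonalize the whole family.

Here we give such a bound for $1<\alpha\le2$ and show that it is sharp up to logarithmic factors. In the setting of the abstract, suppose that one algebra achieves the condition numbers $\kappa_\mu$ for $H_\mu$ and $\kappa_\nu$ for $H_\nu$. Then, up to powers of $L$,
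$$\kappa_\nu\ge\sigma^{\alpha-1}\qquad\text{or}\qquad \kappa_\mu\,\kappa_\nu^{(\alpha+1)/(\alpha-1)}\ge\nu/\mu ,$$
and the whole trade-off curve is attained. For a wide blur, optimality for the Riesz matrix therefore forces an algebra to be poorly conditioned at small $\mu$.

The cause is a conflict of boundary behaviours, a theme that goes back to Manteuffel and Parter [10]. The dominant eigenvectors of $B$ need not be small at the edge of the image. For $\alpha>1$, vectors of moderate Riesz energy must be small there.

Section 2 fixes the setting and introduces a one-sided filter. Section 3 proves the lower bound, and Section 4 constructs an algebra that attains it. Section 5 derives the optimal order over a parameter range, treats the $\tau$ algebra, and examines the assumptions. Section 6 lists what remains open.

## 2 Preliminaries

In this section we define the matrices and the measure of quality of an algebra. We then construct the filter used in both main proofs.

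The order $\alpha\in(1,2]$ is fixed. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha$. Inequalities between Hermitian matrices are meant as quadratic forms, and $\|u\|_X^2=u^*Xu$.

Vectors indexed by $\{1,\dots,n\}$ or $\{1,\dots,n\}^2$ are extended by zero, and $\hat u(\xi)=\sum_ju_je^{\iota j\cdot\xi}$. Integrals without limits are over $[-\pi,\pi]$ or $[-\pi,\pi]^2$, with normalized measure. The $n\times n$ Toeplitz matrix generated by $f$ is $T_n(f)$.

### 2.1 The coefficient matrices

For $\sigma\ge1$, let $g_j=g_0e^{-j^2/(2\sigma^2)}$ with $\sum_{j\in\mathbb Z}g_j=1$, so that $g_0\asymp1/\sigma$. By Poisson summation, the symbol $b=\hat g$ is
$$b(x)=e^{-\sigma^2x^2/2}\,\frac{\sum_me^{-2\pi^2\sigma^2m^2}\cosh(2\pi m\sigma^2x)}{\sum_me^{-2\pi^2\sigma^2m^2}} .$$
Hence
$$e^{-\sigma^2x^2/2}\le b(x)\le\min\{1,\,3e^{-\sigma^2x^2/2}\},\qquad |x|\le\pi. \tag{2.1}$$
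Put $M=n^2$, $T=T_n(b)$ and $B=T\otimes T$. Then $0<T\le I$ and $0<B\le I$.

Let $f_\alpha$ be the symbol of the shifted Grünwald discretization of the Riesz derivative [1, Lemma 2.2], with $f_2(x)=2-2\cos x$. It satisfies $f_\alpha(x)\asymp|x|^\alpha$ on $[-\pi,\pi]$ [8, Lemma 2.3]. We set
$$A=\sigma^\alpha\big(T_n(f_\alpha)\otimes I+I\otimes T_n(f_\alpha)\big),\qquad G=I+A,\qquad H_t=B^2+tA .$$
This is the matrix of [1, Section 6], with equal orders in the two directions and with the width of the blur as the unit of length. Another unit only rescales $t$.

For $\xi=(x_1,x_2)$, write $\rho=\sigma\max\{|x_1|,|x_2|\}$. Parseval's identity and duality give
$$\|u\|_G^2\asymp\int(1+\rho^\alpha)|\hat u|^2,\qquad \|u\|_{G^{-1}}^2\lesssim\int\frac{|\hat u|^2}{1+\rho^\alpha}. \tag{2.2}$$

**Lemma 2.1.** *For $0<t\le1$ we have $H_t\asymp B^2+tG$. In particular, $H_1\asymp G$.*

*Proof.* By (2.1), $1-b(x_1)b(x_2)\le\min\{1,\rho^2\}\le\rho^\alpha$. So every unit vector $u$ satisfies
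$$1\le u^*Bu+C\|u\|_A^2\le\|Bu\|+C\|u\|_A^2 .$$
Thus $I\lesssim B^2+A$, and therefore $tI\lesssim H_t$. ∎

### 2.2 Matrix algebras

**Definition 1.** Let $P,H$ be positive definite of size $M$, and let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $P^{-1}H$. For an integer $0\le q<M/2$, set $\kappa_q(P^{-1}H)=\lambda_{M-q}/\lambda_{q+1}$. For a unitary $U$, set
$$K_q(U,H)=\inf\{\kappa_q(P^{-1}H):\ P=UDU^*,\ D>0\text{ diagonal}\}.$$
We omit the subscript when $q=0$.

Thus $\kappa_q$ is the condition number after $q$ outliers have been discarded at each end of the spectrum.

The $\tau$ algebra [3] has the orthonormal eigenvectors
$$s_j=\sqrt{\tfrac2{n+1}}\,\big(\sin i\vartheta_j\big)_{i=1}^n,\qquad \vartheta_j=\frac{j\pi}{n+1},\qquad j=1,\dots,n .$$
In two dimensions one takes their tensor products, and we denote the resulting transform by $U_\tau$. The natural $\tau$ approximation $\tau(A)$ satisfies
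$$\tfrac12\tau(A)\le A\le\tfrac32\tau(A) \tag{2.3}$$
by [8, Theorem 4.7] when $\alpha<2$. It equals $A$ when $\alpha=2$.

### 2.3 A one-sided filter

One-sided kernels with many vanishing moments are a standard tool for function spaces on domains [12]. We need a discrete version whose bounds grow only polynomially with the number of moments.

**Lemma 2.2.** *For every integer $k\ge2$ and every $\ell>0$ there is a polynomial $r_\ell(x)=\sum_{0\le p\le2k\ell}c_pe^{\iota px}$ with real coefficients such that, for $|x|\le\pi$,*
$$|1-r_\ell(x)|\lesssim\min\Big\{1,\frac{\ell|x|}k\Big\}^k,\qquad |r_\ell(x)|\lesssim\min\Big\{1,\frac{k^2}{\ell|x|}\Big\}^2. \tag{2.4}$$
*If $\ell\le\sigma$, then also*
$$(1+\sigma|x|)\,b(x)\,|1-r_\ell(x)|\lesssim e^{-k}. \tag{2.5}$$
*The implied constants are absolute.*

*Proof.* If $\ell<2k$, take $r_\ell=1$. Otherwise put $a=1-k/\ell\in[\frac12,1)$, $m=\lceil\ell\rceil$ and $\zeta=e^{\iota x}$. Define
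$$\phi=\frac{1-a}{1-a^m}\sum_{p<m}(a\zeta)^p,\qquad\text{so that}\qquad 1-\phi=\frac{a(1-\zeta)}{1-a\zeta}-\frac{1-a}{1-a\zeta}\cdot\frac{a^m(1-\zeta^m)}{1-a^m}.$$
We have $a^m\le e^{-k}$ and $|1-a\zeta|^2=(1-a)^2+a|1-\zeta|^2$. Therefore
$$|1-\phi|\le\Big(1+\frac{2k}{e^k-1}\Big)\min\Big\{1,\frac{\ell|x|}k\Big\},\qquad |\phi|\lesssim\frac k{\ell|x|}.$$
The $k$-th power of the factor in parentheses is at most 4. So $\psi=(1-\phi)^k$ satisfies
$$|\psi|\le4\min\{1,\ell|x|/k\}^k,\qquad |1-\psi|\le\min\{5,\,4k|\phi|\}.$$
Take $r_\ell=(1-\psi)^2$. Its degree is at most $2k(m-1)\le2k\ell$, and $1-r_\ell=\psi(2-\psi)$. This gives (2.4).

Finally, (2.5) follows from (2.1), (2.4) and the inequality $(\sigma|x|/k)^k\le e^{\sigma|x|-k}$. ∎

Each of the following sections specifies a logarithm $L\ge1$. We always take
$$k=\lceil C_1L\rceil\qquad\text{and assume}\qquad n\ge C_0\,\sigma L^{3/2}. \tag{2.6}$$
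Here $C_1$, and then $C_0$, are sufficiently large constants depending only on $\alpha$. In particular, $2k\sigma+2\sigma\le n/2$.

## 3 A lower bound for all unitary algebras

In this section $0<\mu\le\nu\le1$, $L=\log(e/\mu)$, and (2.6) holds. Our test vectors are thin layers along one edge of the image. They oscillate along the edge at a frequency where the blur has size $\sqrt\nu$.

### 3.1 Oscillations along an edge

**Lemma 3.1.** *If $\sigma\ge L$, there is a subspace $Y\subset\mathbb C^n$ with $\dim Y\ge n/(4\sigma\sqrt L)$ whose unit vectors $y$ satisfy*
$$\|Ty\|\lesssim\sqrt\nu,\qquad y^*Ty\gtrsim\sqrt\nu,\qquad \int(\sigma|x|)^\alpha|\hat y|^2\lesssim L .$$

*Proof.* Let $\eta=\sqrt{\log(e/\nu)}\in[1,\sqrt L]$. Let $Y_0$ be spanned by the $s_j$ with $\eta\le\sigma\vartheta_j\le\eta+1/\eta$. Since $2\eta<\pi\sigma$, its dimension differs from $(n+1)/(\pi\sigma\eta)$ by at most 1. By (2.1), $b(\vartheta_j)\asymp\sqrt\nu$ for these $j$.

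Each $y\in Y_0$ consists of the samples of a sine polynomial $\mathsf y$ on $\mathbb R$. Let $Y$ be the subspace on which the derivatives of $\mathsf y$ of orders $0,\dots,k-1$ vanish at $0$ and at $n+1$. These are at most $2k$ conditions, so (2.6) gives the dimension bound.

Let $y\in Y$ be a unit vector. The Cauchy–Schwarz inequality gives $\|\mathsf y^{(k)}\|_\infty\lesssim\sigma^{-1/2}(2\eta/\sigma)^k$. By Taylor's formula, for $j\ge0$,
$$|\mathsf y(-j)|+|\mathsf y(n+1+j)|\lesssim\sigma^{-1/2}\frac{(2\eta j/\sigma)^k}{k!}\le\sigma^{-1/2}e^{-k}e^{2e\eta j/\sigma}.$$

Define $S$ by $Ss_j=b(\vartheta_j)s_j$. Then $(Sy)_i=\sum_{j\in\mathbb Z}g_{i-j}\mathsf y(j)$. Hence $(Sy-Ty)_i$ is the part of this sum with $j\le0$ or $j>n$. We estimate it using
$$g_{i+j}\le e^{-i^2/(2\sigma^2)}g_j\quad(i,j\ge0),\qquad \sum_jg_je^{2e\eta j/\sigma}\lesssim e^{2e^2\eta^2}\le e^{15L}.$$
The result is $\|Sy-Ty\|\lesssim e^{15L-k}$. For large $C_1$, this is smaller than any prescribed constant times $\sqrt\nu$. The first two claims follow, because they hold for $S$.

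The $s_j$ are eigenvectors of $T_n(2-2\cos x)$, with eigenvalues at most $\vartheta_j^2$. Therefore $\int\sigma^2x^2|\hat y|^2\lesssim\eta^2\le L$, which implies the third claim. ∎

### 3.2 Boundary layers

Let $N=\min\{B/\sqrt\nu,\,I\}$, defined by functional calculus. For every vector $v$,
$$\|Nv\|\le\|v\|,\qquad \|Nv\|\le\nu^{-1/2}\|v\|_{H_\mu}. \tag{3.1}$$

**Lemma 3.2.** *Let $\sigma\ge L$, let $w\in[1,\sigma]$ be an integer, and put $\varepsilon=w/\sigma$. There are vectors $u=u_0+u_1$, all depending linearly on $y\in Y$, such that for $\|y\|=1$*
$$\|Nu\|^2\gtrsim\varepsilon,\qquad \|u\|_{H_\nu^{-1}}^2\lesssim\varepsilon^\alpha/\nu, \tag{3.2}$$
$$\|u_0\|_{H_\nu}^2\lesssim\nu\varepsilon L^6,\qquad \|u_1\|_{H_\mu}^2\lesssim\mu(\varepsilon^{-\alpha}+L). \tag{3.3}$$

*Proof.* Let $z\in\mathbb R^n$ be the unit vector with $z_j$ proportional to $\max\{0,\,w-|j-w|\}$. Then
$$\sum_jz_j\asymp\sqrt w,\qquad |\hat z(x)|\lesssim\sqrt w\,\min\{1,(w|x|)^{-2}\}. \tag{3.4}$$
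Define $z_0$ by $\hat z_0=r_\sigma\hat z$. The filter is one-sided, so $z_0$ is supported in $\{1,\dots,n\}$. Set
$$u=z\otimes y,\qquad u_0=z_0\otimes y,\qquad u_1=(z-z_0)\otimes y .$$

*First bound in (3.2).* For $1\le i\le\sigma$ we have $(Tz)_i\gtrsim\sqrt w/\sigma$. Hence $\|Tz\|^2\gtrsim\varepsilon$. Put $X=T/\sqrt\nu$. Since $X\le\min\{X,I\}(I+X)$, Lemma 3.1 gives
$$1\lesssim y^*Xy\le\|\min\{X,I\}y\|\,\|(I+X)y\|\lesssim\|\min\{X,I\}y\| .$$
In a tensor product eigenbasis one checks that $N^2\ge T^2\otimes\min\{X,I\}^2$, because $T\le I$. Thus $\|Nu\|^2\gtrsim\varepsilon$.

*Second bound in (3.2).* Every $v\in\mathbb C^n$ has $v_0=0$, so $v_j=\int(e^{-\iota jx}-1)\hat v$. Since $1<\alpha\le2$,
$$|v_j|^2\le\int\frac{\min\{2,j|x|\}^2}{|x|^\alpha}\int|x|^\alpha|\hat v|^2\lesssim j^{\alpha-1}\,v^*T_n(f_\alpha)v .$$
Summing over $j<2w$ gives $|z^Tv|^2\lesssim w^\alpha v^*T_n(f_\alpha)v$. Equivalently, $z^TT_n(f_\alpha)^{-1}z\lesssim w^\alpha$. The claim follows from $H_\nu\ge\nu\sigma^\alpha T_n(f_\alpha)\otimes I$.

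*First bound in (3.3).* By (2.1), (2.4) and (3.4),
$$\|Tz_0\|^2\lesssim\varepsilon,\qquad \|z_0\|^2\lesssim\varepsilon k^2,\qquad \int(\sigma|x|)^\alpha|\hat z_0|^2\lesssim\varepsilon k^{2+2\alpha}.$$
With Lemma 3.1, these give $\|Bu_0\|^2\lesssim\nu\varepsilon$ and $\|u_0\|_A^2\lesssim\varepsilon L^6$.

*Second bound in (3.3).* By (2.5), $\|Bu_1\|\lesssim e^{-k}\le\sqrt\mu$. Since $|1-r_\sigma|\lesssim1$, (3.4) and Lemma 3.1 give $\|u_1\|_A^2\lesssim\varepsilon^{-\alpha}+L$. ∎

### 3.3 The trade-off between two parameters

Define
$$\theta=\frac{\alpha-1}{\alpha+1},\qquad \Phi(t)=\min\{\sigma^{\alpha-1},\,t^\theta\}.$$

**Theorem 3.3.** *Let $1<\alpha\le2$, $0<\mu\le\nu\le1$, $L=\log(e/\mu)$ and $n\ge C_0\sigma L^{3/2}$. For every unitary $U$ and every integer $0\le q\le n/(20\sigma\sqrt L)$,*
$$K_q(U,H_\nu)\ \ge\ c\,L^{-6}\,\Phi\Big(\frac{\nu}{\mu\,K_q(U,H_\mu)}\Big).$$

*Proof.* Let $P,Q>0$ be diagonalized by $U$, and put
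$$\kappa_\mu=\kappa_q(P^{-1}H_\mu),\qquad \kappa_\nu=\kappa_q(Q^{-1}H_\nu).$$
Since $\Phi$ is continuous, it suffices to prove the inequality for these two numbers. If $\sigma<L$, it follows from $\Phi\le\sigma^{\alpha-1}\le L$. So assume $\sigma\ge L$.

Scale $P$ and $Q$ so that $\lambda_{q+1}=1$ for both preconditioned matrices. Let $\Lambda=C_2L^6$, with $C_2$ chosen below. Let $\Pi$ be the spectral projector of $Q$ for the eigenvalues at most $\nu\Lambda$. It commutes with $P$, and this is the only use of the common eigenbasis.

Take $u,u_0,u_1$ from Lemma 3.2, and consider the inequalities
$$\|u\|_{Q^{-1}}^2\le\kappa_\nu\|u\|_{H_\nu^{-1}}^2,\qquad \|u_0\|_Q\le\|u_0\|_{H_\nu},$$
$$\|(I-\Pi)u_1\|_{H_\mu}^2\le\kappa_\mu\|(I-\Pi)u_1\|_P^2,\qquad \|u_1\|_P\le\|u_1\|_{H_\mu}.$$
Each holds when its argument lies in a suitable subspace of codimension at most $q$, spanned by generalized eigenvectors. Together they impose at most $4q<\dim Y$ linear conditions on $y$. Hence all four hold for some unit $y\in Y$. For this $y$,
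$$\|\Pi u\|^2\le\nu\Lambda\|u\|_{Q^{-1}}^2\lesssim\Lambda\kappa_\nu\varepsilon^\alpha,$$
$$\|(I-\Pi)u_0\|^2\le\frac{\|u_0\|_Q^2}{\nu\Lambda}\lesssim\frac{\varepsilon}{C_2},$$
$$\|(I-\Pi)u_1\|_{H_\mu}^2\le\kappa_\mu\|u_1\|_P^2\lesssim\kappa_\mu\,\mu\,(\varepsilon^{-\alpha}+L).$$

Apply $N$ to the decomposition $u=\Pi u+(I-\Pi)u_0+(I-\Pi)u_1$, and use (3.1) and (3.2). For large $C_2$, the middle term is absorbed by $\|Nu\|^2\gtrsim\varepsilon$. After division by $\varepsilon$ we obtain
$$1\le\tfrac12D\,\varepsilon^{\alpha-1}+C\kappa_\mu\,\frac\mu\nu\,\frac{\varepsilon^{-\alpha}+L}{\varepsilon},\qquad D=CL^6\kappa_\nu\ge L. \tag{3.5}$$

If $D\ge\sigma^{\alpha-1}$, we are done. Otherwise choose $w=\lfloor\sigma D^{-1/(\alpha-1)}\rfloor\ge1$. Then
$$\tfrac12D^{-1/(\alpha-1)}\le\varepsilon\le D^{-1/(\alpha-1)},\qquad \varepsilon^{-\alpha}\ge L .$$
Now (3.5) gives $1\lesssim\kappa_\mu(\mu/\nu)D^{1/\theta}$, that is, $D\gtrsim(\nu/(\mu\kappa_\mu))^\theta$. ∎

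## 4 An algebra attaining the bound

In this section we fix $s\in(0,1]$, put $L=\log(e/s)$, and assume (2.6). Let $V$ be the span of the eigenvectors of $B^2$ with eigenvalue at least $s$, and let $E$ be the orthogonal projector onto $V$. We shall smooth the jump of these eigenvectors at the boundary, over a width that depends on the eigenvalue.

### 4.1 Regularity of the dominant eigenvectors

Split $\{1,\dots,n\}$ into $I_+=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $I_-$. For a pair of signs $\omega=(\omega_1,\omega_2)$, let $v^\omega$ be the restriction of $v$ to $I_{\omega_1}\times I_{\omega_2}$.

**Lemma 4.1.** *For $v\in V$ and $a>0$,*
$$\int_{\rho\ge a}|\widehat{v^\omega}|^2\lesssim\frac{k^2}a\|v\|^2. \tag{4.1}$$
*Consequently, for $p>1$,*
$$\int\min\{\rho,a\}^p\,|\widehat{v^\omega}|^2\lesssim\frac p{p-1}\,k^2a^{p-1}\|v\|^2. \tag{4.2}$$

*Proof.* Since $T\le I$, each row and each column $z$ of $v$ lies in the span of the eigenvectors of $T$ with eigenvalue at least $\sqrt s$. Hence $z=Ty$ with $\|y\|\le s^{-1/2}\|z\|$. The convolution $F=g*y$ on $\mathbb Z$ agrees with $z$ on $\{1,\dots,n\}$.

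Let $c_j$ be the coefficients of $r_\sigma$. For $1\le i\le n-2k\sigma$,
$$z_i=\sum_jc_jz_{i+j}+\Big(F_i-\sum_jc_jF_{i+j}\Big).$$
By (2.4), the first differences of the first term have norm $\lesssim(k^2/\sigma)\|z\|$. By (2.5), those of the second term have norm $\lesssim\sigma^{-1}e^{-k}\|y\|\le\sigma^{-1}\|z\|$. The reflected filter covers the remaining indices. With $\gamma=k^2/\sigma$, we get
$$\|\Delta z\|^2:=\sum_{i=1}^{n-1}|z_{i+1}-z_i|^2\lesssim\gamma^2\|z\|^2 .$$
It follows that
$$\|z\|_\infty^2\le\|z\|^2/n+2\|z\|\,\|\Delta z\|\lesssim\gamma\|z\|^2 .$$

Let $z'$ be the restriction of $z$ to $I_+$ or $I_-$. Its difference sequence on $\mathbb Z$ consists of a part of $\Delta z$ and two entries of modulus at most $\|z\|_\infty$. Dividing the transform of that sequence by $|1-e^{\iota x}|\asymp|x|$ gives
$$\int_{|x|\ge x_0}|\widehat{z'}|^2\lesssim\Big(\frac{\gamma^2}{x_0^2}+\frac\gamma{x_0}\Big)\|z\|^2 .$$
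The left side is also at most $\|z\|^2$, so it is $\lesssim(\gamma/x_0)\|z\|^2$. Taking $x_0=a/\sigma$ and summing over the rows and over the columns proves (4.1).

To obtain (4.2), apply (4.1) with threshold $a'$, multiply by $p(a')^{p-1}$, and integrate over $a'\in(0,a)$. ∎

### 4.2 Smoothing at the boundary

For $0<\varepsilon\le1$, define a real matrix $R_\varepsilon$ by
$$\widehat{R_\varepsilon v}(\xi)=\sum_\omega r_{\varepsilon\sigma}(\omega_1x_1)\,r_{\varepsilon\sigma}(\omega_2x_2)\,\widehat{v^\omega}(\xi).$$
Each quadrant is spread towards the interior by at most $2k\sigma$ pixels. So $R_\varepsilon v$ is supported in the image.

**Lemma 4.2.** *Every unit vector $v\in V$ satisfies*
$$\|B(v-R_\varepsilon v)\|\lesssim e^{-k},\qquad \|v-R_\varepsilon v\|^2\lesssim k^2\varepsilon,$$
$$\|v-R_\varepsilon v\|_{G^{-1}}^2\lesssim k^2\varepsilon^{1+\alpha},\qquad \|R_\varepsilon v\|_G^2\lesssim k^4\min\{1/\varepsilon,\sigma\}^{\alpha-1}.$$

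*Proof.* Let $r$ be one of the four multipliers. We have
$$|1-r|\lesssim|1-r_{\varepsilon\sigma}(\omega_1x_1)|+|1-r_{\varepsilon\sigma}(\omega_2x_2)| ,$$
so the first bound follows from (2.5). By (2.4),
$$|1-r|\lesssim\min\{1,\varepsilon\rho\}^2,\qquad |r|\lesssim\min\{1,k^2/(\varepsilon\rho)\}^2 .$$
Since $\rho\le\pi\sigma$, these imply
$$|1-r|^2\lesssim\varepsilon^2\min\{\rho,1/\varepsilon\}^2,\qquad \frac{|1-r|^2}{1+\rho^\alpha}\lesssim\varepsilon^4\min\{\rho,1/\varepsilon\}^{4-\alpha},$$
$$(1+\rho^\alpha)|r|^2\lesssim1+\min\{\rho,\,k^2/\varepsilon,\,\pi\sigma\}^\alpha .$$
The other three bounds follow from (2.2) and (4.2), with $p=2$, $p=4-\alpha$ and $p=\alpha$ respectively. ∎

### 4.3 Construction of the transform

**Theorem 4.3.** *Let $1<\alpha\le2$, $0<s\le1$, $L=\log(e/s)$ and $n\ge C_0\sigma L^{3/2}$. There is a real orthogonal matrix $U_s$ such that*
$$K(U_s,H_t)\le CL^9\,\Phi(t/s)\quad(s\le t\le1),\qquad K(U_s,H_t)\le CL^9\,s/t\quad(0<t\le s).$$

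*Proof.* The second estimate follows from the first at $t=s$, because $(t/s)H_s\le H_t\le H_s$ for $t\le s$. So let $s\le t\le1$.

*Step 1: modified eigenvectors.* Write $V=\bigoplus_{j\ge0}V_j$, where $V_j$ corresponds to the eigenvalues of $B^2$ in $[2^js,2^{j+1}s)$. At most $2k$ of these spaces are nonzero. For $v=\sum_jv_j\in V$, put
$$Rv=\sum_jR_{\varepsilon_j}v_j,\qquad \varepsilon_j=\delta\,2^{-j/(1+\alpha)},$$
where $\delta\in(0,1]$ is chosen below. Put $R=0$ on $V^\perp$.

Lemma 4.2 and the Cauchy–Schwarz inequality give, for $v\in V$ and large $C_1$,
$$\|B(v-Rv)\|\le C\sqrt k\,e^{-k}\|v\|\le\tfrac14\sqrt s\,\|v\|, \tag{4.3}$$
$$\|(E-R)Bv\|_{G^{-1}}^2\le\Gamma_0\,s\|v\|^2,\qquad \Gamma_0=Ck^3\delta^{1+\alpha}, \tag{4.4}$$
$$t\|Rv\|_G^2\le\Gamma_1\Phi(t/s)\big(\|Bv\|^2+t\|v\|^2\big),\qquad \Gamma_1=Ck^5\delta^{1-\alpha}\ge1. \tag{4.5}$$
For (4.4) we used $Bv_j\in V_j$ and $\varepsilon_j^{1+\alpha}\|Bv_j\|^2\le2\delta^{1+\alpha}s\|v_j\|^2$. For (4.5) we used
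$$\min\{1/\varepsilon_j,\sigma\}^{\alpha-1}\le\delta^{1-\alpha}\Phi(2^j)\le\delta^{1-\alpha}\Phi(t/s)\,(1+2^js/t).$$
Choose $\delta=ck^{-4}$ so that $\Gamma_0\Gamma_1\le1/32$. Then $\Gamma_0\le1$ and $\Gamma_1\lesssim L^9$.

*Step 2: a modified blur.* Set $\tilde B=BR^T$. By duality, (4.4) states that
$$\|(BE-\tilde B)u\|^2\le\Gamma_0\,s\|u\|_G^2\qquad\text{for all }u. \tag{4.6}$$
Also $\|B(I-E)\|\le\sqrt s$. Hence $\|(B-\tilde B)u\|\le2\sqrt s\,\|u\|_G$, and Lemma 2.1 gives
$$\tilde H_t:=\tilde B^T\tilde B+tG\asymp H_t. \tag{4.7}$$

*Step 3: an inverse inequality.* Let $v\in V$. We have $\sqrt s\|v\|\le\|Bv\|$. Using (4.3), (4.6), and (4.5) with $t=s$, we find
$$\|\tilde BRv\|\ge\|Bv\|-\tfrac14\sqrt s\,\|v\|-\sqrt{2\Gamma_0\Gamma_1}\,\|Bv\|\ge\tfrac12\|Bv\| .$$
Moreover, (4.3) implies $\|E(v-Rv)\|\le\frac14\|v\|$, so $\|Rv\|\ge\frac34\|v\|$.

Let $F$ be the orthogonal projector onto the range of $R$. Then $\tilde B=\tilde BF$. Inserting the last two bounds in (4.5) yields
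$$tFGF\le\beta\,(\tilde B^T\tilde B+tF),\qquad \beta=4\Gamma_1\Phi(t/s)\ge1. \tag{4.8}$$

*Step 4: the algebra.* The real symmetric matrices $\tilde B^T\tilde B$, $F$ and $(I-F)G(I-F)$ commute and do not depend on $t$. Let $U_s$ diagonalize all three, and set
$$P_t=\beta\,(\tilde B^T\tilde B+tF)+t\,(I-F)G(I-F).$$
The inequality $G\le2FGF+2(I-F)G(I-F)$ and (4.8) give $\tilde H_t\le3P_t$. The inequalities $(I-F)G(I-F)\le2G+2FGF$ and $F\le G$, together with (4.8), give $P_t\le5\beta\tilde H_t$. By (4.7),
$$\kappa(P_t^{-1}H_t)\lesssim\beta\lesssim L^9\,\Phi(t/s).\qquad∎$$

## 5 Consequences for image deblurring

We now combine the two theorems. Throughout this section $0<\mu\le\nu\le1$, $L=\log(e/\mu)$, and (2.6) holds.

### 5.1 The best algebra for a range of parameters

For any $\chi\in[1,\nu/\mu]$, Theorem 4.3 with $s=\chi\mu$ gives
$$K(U_s,H_\mu)\lesssim L^9\chi,\qquad K(U_s,H_\nu)\lesssim L^9\,\Phi\Big(\frac\nu{\mu\chi}\Big).$$
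So the whole curve in Theorem 3.3 is attained up to powers of $L$. Its balanced point gives the optimal uniform bound.

**Theorem 5.1.** *Let $\chi=\min\{\sigma^{\alpha-1},(\nu/\mu)^{(\alpha-1)/(2\alpha)}\}$. For $0\le q\le n/(20\sigma\sqrt L)$,*
$$c\,L^{-6}\chi\ \le\ \inf_{U\text{ unitary}}\ \sup_{\mu\le t\le\nu}K_q(U,H_t)\ \le\ C\,L^9\chi .$$

*Proof.* Note that $\theta/(1+\theta)=(\alpha-1)/(2\alpha)$. Let $\mathcal K$ be the supremum for a given $U$. By Theorem 3.3, either $\mathcal K\gtrsim L^{-6}\sigma^{\alpha-1}$ or $\mathcal K^{1+\theta}\gtrsim L^{-6}(\nu/\mu)^\theta$. This proves the lower bound.

For the upper bound, take $U_s$ with $s=\chi\mu$, and use $\Phi(\nu/s)\le\chi$ and $K_q\le K$. ∎

The exponent is $1/4$ for the Laplacian penalty. It is $1/22$ for the order $\alpha=1.1$ used in [1].

### 5.2 The $\tau$ algebra

**Corollary 5.2.** *Suppose that $K(U,A)\le\varkappa$ and $\sigma^{\alpha-1}\ge C\varkappa L^6$, with $C$ sufficiently large. Then, for $0\le q\le n/(20\sigma\sqrt L)$,*
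$$\frac{c}{\mu\,(\varkappa L^6)^{1/\theta}}\ \le\ K_q(U,H_\mu)\ \le\ \frac{C\varkappa}\mu .$$
*By (2.3), this applies to $U_\tau$ with $\varkappa=3$.*

*Proof.* If $Q\le A\le\varkappa'Q$, then $I+Q\le G\le\varkappa'(I+Q)$. So Lemma 2.1 gives $K(U,H_1)\lesssim\varkappa$. The upper bound follows from $\mu H_1\le H_\mu\le H_1$.

For the lower bound, apply Theorem 3.3 with $\nu=1$. The assumption on $\sigma$ excludes the term $\sigma^{\alpha-1}$ in $\Phi$. Hence $(\mu K_q(U,H_\mu))^{-\theta}\lesssim\varkappa L^6$. ∎

In this regime, no $\tau$ matrix improves by more than a power of $L$ on the preconditioner $I+\tau(A)$, which ignores the blur.

### 5.3 The role of the assumptions

We finally show that the lower bound needs each of three ingredients: the limit on the number of outliers, the unitarity of the transform, and the condition $\alpha>1$. The first statement uses the usual splitting into a low rank term and a small norm term, as in [5].

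**Proposition 5.3.** *If $CnL^{3/2}/\sigma\le q<M/2$, with $C$ sufficiently large, then $K_q(U_\tau,H_t)\lesssim1$ for all $t\in[\mu,1]$.*

*Proof.* The Hankel correction $T-\tau(T)$ is the sum of the matrix with entries $g_{i+j}$, for $i+j<n$, and its mirror image.

The entries with $\max\{i,j\}>3\sigma\sqrt k$ contribute $O(e^{-k})$ to the norm. For the others, write
$$g_{i+j}=g_0\,e^{-i^2/(2\sigma^2)}e^{-j^2/(2\sigma^2)}e^{-ij/\sigma^2},\qquad ij/\sigma^2\le9k .$$
Replacing the last factor by the first $70k$ terms of its Taylor series changes the matrix by $O(e^{-k})$ in the Frobenius norm. So $T-\tau(T)$ is within $O(e^{-k})$ of a matrix of rank $O(k)$.

The eigenvalues of $\tau(T)$ are $\sum_{|i|<n}g_ie^{\iota i\vartheta_j}=b(\vartheta_j)+O(e^{-k})$. By (2.1), $\tau(T)$ is within $O(e^{-k})$ of a matrix of rank $O(n\sqrt k/\sigma)$, and hence so is $T$. Put $B_\tau=\tau(T)\otimes\tau(T)$. Then
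$$B-B_\tau=(T-\tau(T))\otimes T+\tau(T)\otimes(T-\tau(T))$$
is within $\sqrt\mu$ of a matrix of rank $O(nL^{3/2}/\sigma)$.

On the kernel of that matrix, the forms $H_t$ and $B_\tau^2+t(I+\tau(A))$ are equivalent, by Lemma 2.1 and (2.3). The Courant–Fischer theorem completes the proof. ∎

The generalized singular value decomposition [15] diagonalizes all the $H_t$ by congruence, so some restriction on the transform is necessary. A bounded condition number is not enough. The next construction is in the spirit of biorthogonal bases with complementary boundary conditions [6].

**Proposition 5.4.** *There is a real matrix $Z$ with $\|Z\|\,\|Z^{-1}\|\le2$ such that, for every $t\in[\mu,1]$, some $P=ZDZ^T$ with $D>0$ diagonal satisfies $\kappa(P^{-1}H_t)\lesssim L^6$.*

*Proof.* Use Section 4 with $s=\mu$ and $\varepsilon=ck^{-2}$, and put $X=R_\varepsilon E+I-E$. By Lemma 4.2, $\|X-I\|\le1/3$ for small $c$. The same lemma gives $\|R_\varepsilon v\|_G^2\le\beta\|v\|^2$ on $V$, with $1\le\beta\lesssim L^6$. The matrices
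$$D_t=B^2E+t\beta E+t(I-E)G(I-E)$$
have a common orthogonal eigenbasis $U$. For $u=Xy$ we have
$$\|u\|\asymp\|y\|,\qquad \|Bu-BEy\|\le2\sqrt\mu\,\|y\|,\qquad \|u-(I-E)y\|_G^2\le\beta\|Ey\|^2 .$$
With Lemma 2.1, these give $\|u\|_{H_t}^2\lesssim\|y\|_{D_t}^2\lesssim\beta\|u\|_{H_t}^2$. Take $Z=X^{-T}U$ and $P=X^{-T}D_tX^{-1}$. ∎

*Remark 1.* Replace $f_\alpha$ by an even symbol $\asymp|x|^\alpha$ with $0<\alpha\le1$. Lemma 2.1, Lemma 4.1 and the first three bounds of Lemma 4.2 are unchanged. By (4.1), the fourth becomes $\|R_\varepsilon v\|_G^2\lesssim k^2\log(k^2/\varepsilon)$.

Since $\varepsilon_j\ge\delta s$, inequality (4.5) then holds with $\Phi$ replaced by 1 and with $\Gamma_1=Ck^3\log(k^2/(\delta s))$. The choice $\delta=ck^{-7}$ ensures $\Gamma_0\Gamma_1\le1/32$. Steps 2–4 with $s=\mu$ now give $K(U_\mu,H_t)\lesssim L^4$ for all $t\in[\mu,1]$. Hence the power law starts exactly above $\alpha=1$.

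## 6 Conclusions

For a Gaussian blur with zero boundary conditions and a Riesz penalty of order $1<\alpha\le2$, we determined, up to logarithmic factors, how robust in the regularization parameter a unitary matrix algebra can be. For wide blurs and large images, the best $\tau$ matrix has a condition number of order $1/\mu$. The best algebra for the whole range $[\mu,1]$ achieves the order $\min\{\sigma^{\alpha-1},\mu^{-(\alpha-1)/(2\alpha)}\}$.

These results are asymptotic, and they concern condition numbers rather than PCG iteration counts. They do not conflict with the small counts observed in [1] for one image with a black background. Three questions remain open: the exact powers of the logarithm, the corresponding iteration counts, and whether the transforms of Theorem 4.3 and Proposition 5.4 can be replaced by fast ones.
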